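\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\mathbf{e}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\title{Barely Off the Grid:\\ Anti-aliasing with Arbitrarily Small Deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
L\'opez and Y\i lmaz proved that a signal with $s$ active frequencies out of $N$ can be recovered from $m=\mathcal O(s\log^4N)$ randomly perturbed equispaced samples. They assume that the perturbations are almost uniform modulo the grid step. We show that the same number of samples suffices for perturbations of any size. It is enough that their distribution dominate a fixed multiple of the uniform distribution on some interval, whose length may be an arbitrarily small fraction $\rho$ of the step. The guarantee is uniform over signals, requires no separation of frequencies, and is attained by a sequence of convex programs of polynomial size.

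The width affects only the sensitivity to errors. If at most $K$ active frequencies alias together, noise is amplified by at most $C(C/\rho)^p$, where $p=\min\{2K-1,\lfloor (N-1)/m\rfloor\}$. No decoder has a smaller exponent, and the square-root LASSO can fail in this regime even without noise.

For general orthonormal sparsifying bases, we replace the deviation hypothesis by the positivity of one Toeplitz eigenvalue and reduce the logarithmic factor to $\log m\log N$.
\end{abstract}

\section{Introduction}

A grid of $m$ equispaced points on the circle cannot distinguish two frequencies that differ by a multiple of $m$. This is why classical sampling theory asks for $N$ samples to capture a band of $N$ frequencies \cite{shannon}. Moving the sample points at random breaks the ambiguity. The effect was studied by Shapiro and Silverman \cite{SS}, and it is exploited under the name of jittered sampling in computer graphics and seismic acquisition \cite{cook,HH}.

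L\'opez and Y\i lmaz \cite{LY} quantified this effect for the sample points
\begin{equation}\label{points}
t_k=\frac{k-1}{m}-\frac12+\Delta_k,\qquad k=1,\dots,m,
\end{equation}
where the deviations $\Delta_k$ are i.i.d.\ and their values are known. Set
\begin{equation}\label{theta}
\theta=\frac{2N}{m}\max_{0<|j|\le (N-1)/m}\bigl|\E\, e^{2\pi \mathrm ijm\Delta_1}\bigr|.
\end{equation}
Their main result \cite[Theorem 2]{LY} concerns signals that are nearly $s$-sparse in an orthonormal basis with incoherence parameter $\gamma$. It shows that the square-root LASSO recovers them stably when
\begin{equation}\label{old}
\theta<1\qquad\text{and}\qquad m\gtrsim\frac{\gamma^2(1+\theta)}{(1-\theta)^2}\,s\log^4N.
\end{equation}

The first condition is restrictive. Deviations that are uniform on a fraction $\rho\le1$ of the step can satisfy it only if $\rho>1-m/(2N)$, so that almost nothing of the grid remains. The experiments in \cite[Section 6.2]{LY} show recovery of random signals well outside this range. It is therefore natural to ask how far from the grid the samples really have to be.

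We show that for Fourier-sparse signals \emph{every positive width suffices, at no cost in the number of samples}. Theorem \ref{main} gives recovery from $m\ge Cs\log^4N$ samples, with $C$ independent of $\rho$, and with the optimal power of $1/\rho$ in front of the noise. Theorem \ref{general} treats arbitrary orthonormal bases and weakens both conditions in (\ref{old}). Together they cover Fourier-sparse signals under uniform, normal, Laplace and exponential deviations of every location and scale.

Small deviations require a new decoder, because the sampling matrix is then exponentially ill-conditioned on sparse vectors and $\ell_1$ minimization fails. We group the frequencies by their residue modulo $m$. Each group is an exponential sum in the deviation variable, and we reconstruct these sums by alternating two operations. The first fits coefficients to the current approximation. It may increase the error enormously, but only near clusters of frequencies. A covering argument shows that, after windowing, all but a tiny part of the new error lies in $\mathcal O(s\log^2N)$ coordinates of an auxiliary basis. The samples are well conditioned in that basis, so the second operation, a square-root LASSO, removes this part regardless of its size. Each round halves the error until the noise level is reached.

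Section \ref{method} describes the models and the decoder. The recovery guarantees are stated in Section \ref{results} and the lower bounds in Section \ref{limits}. Section \ref{discussion} discusses earlier work and examples, Section \ref{conclusion} lists open questions, and Section \ref{proofs} contains the proofs.

\subsection{Notation}
We write $\e(x)=e^{2\pi\mathrm ix}$, $\hat w(z)=\int w(x)\e(-zx)\,dx$ and $X\cdot z=\sum_jX_jz_j$. The $\ell_1$ distance from a vector $z$ to the $s$-sparse vectors is $\epsilon_s(z)$. For an interval $I$, the norm of $L^2(I)$ is $\|\cdot\|_I$, and for a tuple of functions $U=(U_r)$ we put $\|U\|_I^2=\sum_r\|U_r\|_I^2$. The letter $C$ denotes absolute constants that may change from line to line.

\section{Assumptions and Methodology}\label{method}

\subsection{Signal Model}
We keep the setting of \cite{LY}. Throughout, $N$ is odd, $2\le m\le N$, $s\geq 1$, and $\Lambda=\{\ell\in\Z:|\ell|\le\tilde N\}$ with $\tilde N=(N-1)/2$. The signal is a periodic function $\f(t)=\sum_{\ell\in\Z}c_\ell\e(\ell t)$ with summable coefficients. The data are
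\[
b_k=\f(t_k)+d_k,\qquad k=1,\dots,m,
\]
where $d\in\C^m$ is arbitrary. We write $c=(c_\ell)_{\ell\in\Lambda}$ and $T_N=\sum_{\ell\notin\Lambda}|c_\ell|$.

The \emph{alias classes} are $\Lambda_r=\{\ell\in\Lambda:\ell\equiv r \bmod m\}$ for $r\in\Z_m$. Each has at most $L+1$ elements, where
\[
L=\lfloor (N-1)/m\rfloor .
\]
Let $c^\circ$ consist of $2s$ largest entries of $c$, with the others set to zero. We say that $\f$ has \emph{alias multiplicity at most $K$} if no class contains more than $K$ nonzero entries of $c^\circ$. Every signal has this property with $K=2s$, and every $s$-sparse signal has it with $K=s$.

For general bases we use the following objects from \cite{LY}. The vector $f\in\C^N$ lists the values of $\f$ at the nodes $\frac{j-1}N-\frac12$. The columns of the unitary matrix $\mathcal F$ list the values of $N^{-1/2}\e(\ell\,\cdot)$, $\ell\in\Lambda$, at these nodes. The matrix $\mathcal S$ interpolates nodal values by a trigonometric polynomial with frequencies in $\Lambda$ and evaluates it at $t_1,\dots,t_m$. For a unitary $\Psi$ we write $f=\Psi g$, and $\gamma$ is the largest $\ell_1$ norm of a column of $\mathcal F^*\Psi$.

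\subsection{Deviation Model}
Let $0<a\le1$ and $\rho>0$. The distribution $\mathcal D$ of the deviations has \emph{type $(a,\rho)$} if, for some $\mu\in\mathbb R$,
\begin{equation}\label{type}
\mathcal D\ \ge\ a\,\mathcal U\Bigl[\mu-\frac{\rho}{2m},\ \mu+\frac{\rho}{2m}\Bigr]
\end{equation}
as measures, where $\mathcal U$ denotes the uniform distribution. The remaining mass is unrestricted. Shrinking a distribution changes $\rho$ and leaves $a$ fixed.

We also use the smallest eigenvalue of the Toeplitz matrix $(\E\,\e((j-j')m\Delta_1))_{0\le j,j'\le L}$, namely
\[
\kappa=\min_{\|u\|_2=1}\E\Bigl|\sum_{j=0}^Lu_j\e(jm\Delta_1)\Bigr|^2 .
\]
It satisfies
\begin{equation}\label{kappa}
\kappa\ge1-\theta/2,\qquad\text{and}\qquad \kappa\ge a/2\ \text{ for type $(a,\rho)$ with }\rho\ge1 .
\end{equation}
The first bound follows from Gershgorin's theorem, since each row has $L<N/m$ off-diagonal entries of modulus at most $\theta m/(2N)$. The second holds because an interval of length $\rho$ contains $\lfloor\rho\rfloor\ge\rho/2$ full periods.

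\subsection{The Decoder}\label{decoder}
Assume (\ref{type}) with $\rho\le1$, and write $\Delta_k=\mu+\rho x_k/m$. A known translation of $\f$ changes only the phases of its coefficients, so we may assume
\begin{equation}\label{normal}
t_k=(k+\rho x_k)/m .
\end{equation}
Put $\xi_\ell=\rho\ell/m$. Within one class these numbers are spaced by $\rho$. For $v\in\C^\Lambda$, and for any tuple of functions $G=(G_r)_{r\in\Z_m}$, define
\[
G^v_r(x)=\sum_{\ell\in\Lambda_r}v_\ell\e(\xi_\ell x),\qquad G[k]=\sum_{r\in\Z_m}\e(rk/m)\,G_r(x_k).
\]
Then $G^v[k]=\sum_\ell v_\ell\e(\ell t_k)$. The decoder first approximates $G^\circ:=G^{c^\circ}$ on $I=[-\frac14,\frac14]$. It uses the parameters
\[
H=\sum_{j=1}^N\frac1j,\qquad D=\lceil20\log N\rceil,\qquad M=\lceil100HDs\rceil
\]
and three auxiliary objects.

\emph{The window.} Let $w$ be the convolution of $1_{[-3/8,3/8]}$ with the $N+1$ centered uniform probability densities whose supports have lengths $\frac18$ and $\frac1{8jH}$, $1\le j\le N$. Then $0\le w\le1$, $w=1$ on $I$, and $w=0$ outside $[-\frac12,\frac12]$.

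\emph{The matrix.} For $r\in\Z_m$ and integers $|\nu|\le N$, let
\[
A_{k,(r,\nu)}=m^{-1/2}\,1_{\{|x_k|\le1/2\}}\,\e(rk/m)\,\e(\nu x_k).
\]

\emph{Filters.} A filter is a complex vector $\varphi$ indexed by $\tau\in(16N^3)^{-1}\Z\cap[0,\frac18]$. Its action and its frequency response are
\[
(\varphi\star u)(x)=\sum_\tau\varphi_\tau u(x+\tau),\qquad\tilde\varphi(\xi)=\sum_\tau\varphi_\tau\e(\xi\tau).
\]
With $I'=[-\frac14,\frac18]$ we have $\|\varphi\star u\|_{I'}\le\|\varphi\|_1\|u\|_I$. For a tuple $U$, an index $\ell\in\Lambda_r$ and $\alpha\in\C$, put
\[
\mathrm{res}_\ell(U;\varphi,\alpha)=\|\varphi\star U_r-\alpha\,\e(\xi_\ell\,\cdot)\|_{I'} .
\]

The decoder is given $s$, $K$, the parameters in (\ref{type}), a positive bound $R\ge\|c\|_1$, and a number of rounds $Q$. It does not need the noise level. Start from $U^{(0)}=0$. In round $i=0,\dots,Q-1$, set $U=U^{(i)}$ and $\eta=\eta_i=2^{-i}R$, and do the following.

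\begin{enumerate}
\item For each $\ell\in\Lambda$, minimize $\eta\|\varphi\|_1+\mathrm{res}_\ell(U;\varphi,\alpha)$ over $(\varphi,\alpha)$ subject to $\tilde\varphi(\xi_\ell)=1$. Put $v_\ell=\alpha$ if $|\alpha|>16\eta$, and $v_\ell=0$ otherwise.
\item If $\rho\ge N^{-4}$, put $P_r=0$. Otherwise let $P_r$ be an algebraic polynomial of least degree with $\|U_r-G_r^v-P_r\|_I\le2\eta$, where the zero polynomial has degree $-1$. If there is none of degree below $16s$, put $P_r=0$. Set $V_r=G^v_r+P_r$.
\item With $y_k=m^{-1/2}w(x_k)(b_k-V[k])$, let $\hat z$ minimize
\[
\frac{\sqrt a}{100\sqrt M}\|z\|_1+\|Az-y\|_2 .
\]
Set $U'_r=V_r+\sum_{|\nu|\le N}\hat z_{r,\nu}\e(\nu\,\cdot)$.
\item Put $U^{(i+1)}=U'$ if $\|U'-U\|_I\le2\eta$, and $U^{(i+1)}=U$ otherwise.
\end{enumerate}

\emph{Final step.} Let $U=U^{(Q)}$ and $B_q=2(22/\rho)^q$. If $2K-1\le L$, obtain $\alpha_\ell$ for each $\ell$ from
\begin{equation}\label{final}
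\min_{\varphi,\alpha}\ |\alpha|+4B_{K-1}\,\mathrm{res}_\ell(U;\varphi,\alpha)\quad\text{subject to}\quad\tilde\varphi(\xi_\ell)=1,\ \ \|\varphi\|_1\le B_K,
\end{equation}
and keep the $K$ largest values in each class. If $2K-1>L$, put
\[
\alpha_\ell=4\int_{-1/4}^0(\psi\star U_r)(x)\,\e(-\xi_\ell x)\,dx,\qquad \ell\in\Lambda_r,
\]
where $\psi$ is the explicit filter of Lemma \ref{filters}(a) for the set $\Lambda_r$. In both cases, let $c^\sharp$ consist of the $2s$ largest remaining values, and output $\f^\sharp(t)=\sum_\ell c^\sharp_\ell\e(\ell t)$.

Each $U_r$ is a combination of $\mathcal O(N)$ exponentials and monomials, so the squared $L^2$ norms above are explicit quadratic forms. Apart from least squares fits, the decoder solves $\mathcal O((Q+1)N)$ second-order cone programs in $\mathcal O(N^3)$ variables each. We analyze exact minimizers, with ties broken arbitrarily.

\section{Anti-aliasing via Small Deviations}\label{results}

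In our main result, the sampling condition involves neither $\theta$, nor the width $\rho$, nor the alias multiplicity.

\begin{theorem}\label{main}
Let the deviations be i.i.d.\ of type $(a,\rho)$ with $0<\rho\le1$, and suppose that
\begin{equation}\label{count}
m\ge C\,a^{-1}s\log^4N .
\end{equation}
With probability at least $1-1/N$, the following holds for all $1\le K\le2s$, all signals of alias multiplicity at most $K$, all $d\in\C^m$, and all admissible $R$ and $Q$. The decoder of Section \ref{decoder} satisfies
\begin{equation}\label{error}
\|\f-\f^\sharp\|_{L^2[0,1]}\le C\Bigl(\frac{44}{\rho}\Bigr)^{p}\bigl(\mathcal E+2^{-Q}R\bigr),\qquad p=\min\{2K-1,L\},
\end{equation}
where
\[
\mathcal E=\frac{\epsilon_s(c)}{\sqrt{\rho s}}+\frac1{\sqrt a}\Bigl(\frac{\|d\|_2}{\sqrt m}+T_N\Bigr).
\]
\end{theorem}

For an $s$-sparse trigonometric polynomial with frequencies in $\Lambda$ and noiseless data, $\mathcal E=0$. The output then converges geometrically to the signal, however close the samples are to the grid. The estimate also has a pointwise form.

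\begin{corollary}\label{pointwise}
On the event of Theorem \ref{main}, for every $t$,
\[
|\f(t)-\f^\sharp(t)|\le C\sqrt s\,(44/\rho)^p(\mathcal E+2^{-Q}R).
\]
\end{corollary}

When $\kappa$ is not small, a single square-root LASSO suffices, in any orthonormal basis.

\begin{theorem}\label{general}
Let $\Psi$ be unitary, and let the deviations be i.i.d.\ with $\kappa>0$. Suppose that
\[
m\ge C\gamma^2\kappa^{-1}s\log m\log N,\qquad 0<\lambda\le\frac{\sqrt\kappa}{100\sqrt s}.
\]
With probability at least $1-1/N$, for all signals and all $d$, every minimizer $g^\sharp$ of
\begin{equation}\label{lasso}
\lambda\|h\|_1+\sqrt{N/m}\,\|\mathcal S\Psi h-b\|_2
\end{equation}
satisfies
\[
\|f-\Psi g^\sharp\|_2\le\frac{\epsilon_s(g)}{\sqrt s}+\frac{\sqrt N}{\lambda\sqrt s}\Bigl(\frac{\|d\|_2}{\sqrt m}+2T_N\Bigr).
\]
\end{theorem}

By (\ref{kappa}), $\theta<1$ implies $\kappa>1/2$. Theorem \ref{general} therefore contains \cite[Theorem 2]{LY} up to absolute constants, with two fewer logarithms and no deterioration as $\theta\to1$. It also covers every type $(a,\rho)$ with $\rho\ge1$. The factor $\sqrt N$, absent from (\ref{error}), comes from the unnormalized norm on $\C^N$.

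\section{Limits of Recovery from Small Deviations}\label{limits}

The next theorem concerns the exponent in (\ref{error}), the choice of decoder, and the number of samples.

\begin{theorem}\label{lower}
Let $L\ge1$ and $0<\rho\le1$. In (i) and (ii), let the deviations be any numbers in an interval of length $\rho/m$.
\begin{enumerate}
\item[(i)] Let $K\ge1$, $p=\min\{2K-1,L\}$ and $\sigma>0$. For every decoder there are a signal with at most $K$ frequencies, all in $\Lambda$, and noise with $\|d\|_2\le\sigma\sqrt m$, for which the $L^2$ error is at least
\[
\frac{\sigma}{2\sqrt{p+1}}\Bigl(\frac2{\pi\rho}\Bigr)^p .
\]
\item[(ii)] Let $\rho\le\frac14$, $1\le n\le L$ and $\Psi=\mathcal F$. There is a nonzero signal with $n+1$ frequencies in $\Lambda$ such that, for noiseless data and every $\lambda>0$, all minimizers of (\ref{lasso}) satisfy
\[
\|g^\sharp\|_2\le2\sqrt{m(n+1)}\,(\pi\rho/2)^n\,\|g\|_2 .
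\]
\item[(iii)] Let $0<a\le 1$ and $m\le\min\{2s-1,L\}/(2a)$. There is a distribution of type $(a,\rho)$ for which, with probability at least $\frac12$, two different $s$-sparse signals with frequencies in $\Lambda$ have the same samples.
\end{enumerate}
\end{theorem}

For uniform deviations, part (i) matches the noise term of (\ref{error}) up to a factor $C^{p}$. Part (ii) shows that no choice of $\lambda$ extends the guarantee of \cite{LY} to small deviations. For $\rho\le\frac14$ and $L\ge C\log m$, the square-root LASSO has relative error at least $\frac12$ on a signal with $\mathcal O(\log m)$ frequencies. For $\rho\le1/(10\sqrt m)$, two frequencies are enough. Part (iii) shows that (\ref{count}) is optimal up to the logarithmic factor when $L\ge s$.

\section{Discussion}\label{discussion}

\subsection{Related Work}
Recovery of sparse trigonometric polynomials from points uniform on the whole circle is treated in \cite{rauhut}. Guarantees for non-isotropic measurements appear in \cite{KG,BDJR,AH}, and \cite{LY} builds on \cite{AH}. Their sample counts grow with the reciprocal of the smallest eigenvalue, or smallest restricted eigenvalue, of the expected Gram matrix. For deviations confined to a fraction $\rho$ of the step, the signal (\ref{difference}) below makes this eigenvalue at most $(n+1)(\pi\rho/2)^{2n}$, with $n=\min\{s-1,L\}$. For small $\rho$ those counts are thus exponential in $\min\{s,L\}$, whereas (\ref{count}) does not depend on $\rho$.

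The logarithmic saving in Theorem \ref{general} is due to the entropic descent method of Burstein, Iosevich and Krause \cite{BIK}, which improved the restricted isometry bounds of \cite{HR,BDJR}. Lemma \ref{entropy} is a one-sided version of their argument. We prove it because our rows are neither identically distributed nor drawn from a flat orthogonal matrix. The analysis of the square-root LASSO \cite{BCW} from such an estimate is standard \cite{ABB,AH}.

A single alias class is an exponential sum without a frequency gap. The study of such sums by Chen, Kane, Price and Song \cite{CKPS} and Chen and Price \cite{CP} uses smooth windows and replaces clusters by polynomials, and we borrow both devices. The closest work in this line is by Cai, Chen, Shao and Wang \cite{CCSW1,CCSW2}. In \cite{CCSW2} they approximate such sums sparsely in a fixed auxiliary basis and obtain nearly linear sample counts. Those results approximate one sum on an interval, with the sampling scheme chosen by the algorithm. Here the points (\ref{points}) are prescribed, each measurement mixes all classes, and one draw must identify the coefficients of all sparse signals to arbitrary precision. Aliasing can also be resolved by shifted copies of a whole grid \cite{LWC,CL}, which (\ref{points}) does not provide.

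The exponent $2K-1$ is familiar from super-resolution with data on a full interval. The lower bound goes back to Donoho \cite{donoho}, and Demanet and Nguyen \cite{DN} matched it with an $\ell_0$ decoder. Theorem \ref{lower}(i) is the usual two-point argument in our sampling model. Fitting a filter by convex optimization, and comparing it with a filter that knows the frequencies, is an idea from adaptive denoising; see \cite{HJNO,ostrovskii}. The window is Ingham's construction \cite{ingham}. Covering arguments for the spectrum of an exponential sum occur in \cite{nazarov}. Repeated refinement on a fixed sample set is used in sparse Fourier transforms \cite{IK}, and Step 4 is a form of Lepski's rule \cite{lepski}. The new ingredient is Lemma \ref{sparse}, which shows that the error of an unstable coefficient fit is sparse in a well-conditioned system.

\subsection{Deviation Model}
The table lists the four continuous families of \cite[Section 5.2]{LY}, for $m<N$. The values of $a$ come from the minimum of the density on an interval of length $\rho/m$.
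\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Distribution & $\rho$ & $a$ & Necessary for $\theta<1$\\ \hline
Uniform, length $\beta$ & $m\beta$ & $1$ & $\rho>1-m/(2N)$\\
Normal, variance $\beta^2$ & $2m\beta$ & $0.48$ & $\rho>\pi^{-1}\sqrt{2\log(2N/m)}$\\
Laplace, scale $\beta$ & $2m\beta$ & $1/e$ & $\rho>\pi^{-1}\sqrt{2N/m-1}$\\
Exponential, mean $\beta$ & $m\beta$ & $1/e$ & $\rho>(2\pi)^{-1}\sqrt{4N^2/m^2-1}$\\ \hline
\end{tabular}
\end{center}
For Fourier sparsity, the last column is no longer needed. Theorem \ref{main} applies when $\rho\le1$, and Theorem \ref{general} applies when $\rho\ge1$.

Quantized deviations are also allowed. The proof of Theorem \ref{main} uses (\ref{type}) only to obtain $\E A^*A\succeq a\,\mathrm{Id}$. This holds with $a=1$ if $x_k$ is uniform on $\{j/n-\frac12:0\le j<n\}$ with $n>2N$.

\subsection{Signal Model}
The amplification in (\ref{error}) is governed by the alias multiplicity, which is usually far below $s$. If the support is a uniformly random $s$-subset of $\Lambda$, a union bound shows that the multiplicity exceeds $K$ with probability at most $m(2s/m)^{K+1}/(K+1)!$. With probability tending to one, we may therefore take $K=1$ when $s=o(\sqrt m)$. The noise is then amplified by $\mathcal O(1/\rho)$ for fixed $a$. A bounded $K$ suffices when $s\le m^{1-\beta}$ for a fixed $\beta>0$.

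\section{Conclusions}\label{conclusion}

For Fourier-sparse signals, the size of the deviations governs the sensitivity to errors, while $\mathcal O(s\log^4N)$ samples suffice at every size. Three questions remain. Theorem \ref{main} relies on translation invariance, and we do not know an analogue for general $\Psi$. We have not shown that the power of $\log N$, or the extra factor $\rho^{-1/2}$ multiplying $\epsilon_s(c)$, is necessary. Finally, the decoder was designed for its analysis and has not been tested numerically, so a fast version would be of interest.

\section{Proofs}\label{proofs}

Section \ref{pgeneral} proves a recovery estimate for matrices with independent rows and deduces Theorem \ref{general}. Sections \ref{pfilters} and \ref{psparse} are deterministic. They are combined with that estimate in Section \ref{pmain}. The lower bounds are proved in Section \ref{plower}.

\subsection{Proof of Theorem \ref{general}}\label{pgeneral}

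The first lemma follows the method of \cite{BIK}.

\begin{lemma}\label{entropy}
Let $m,n\ge2$, and let $X_1,\dots,X_m\in\C^n$ be independent with $\|X_k\|_\infty\le1$. With probability at least $1-1/n$, all $z\in\C^n$ satisfy
\[
\sum_k\E|X_k\cdot z|^2\le600\sum_k|X_k\cdot z|^2+C\log m\log n\,\|z\|_1^2 .
\]
\end{lemma}

\begin{proof}
By homogeneity it suffices to treat $\|\mathrm{Re}\,z\|_1+\|\mathrm{Im}\,z\|_1=1$, in which case $2^{-1/2}\le\|z\|_1\le1$. Let $\mathcal V$ consist of the coordinate vectors multiplied by $\pm1,\pm\mathrm i$. For a probability vector $q$ on $\mathcal V$, write $z(q)=\sum_vq_vv$. Then $z=z(q^*)$ for some $q^*$.

Draw independent copies $Y_k,Y_{m+k}$ of each $X_k$. Independent fair coins decide which member of each pair is called $X_k$; the other is called $X_k'$. Condition on $Y_1,\dots,Y_{2m}$.

\emph{Encoding the level sets.} Let $J=\lceil\log_2m\rceil$ and $\sigma_i=2^{-i}$. Start with $q$ uniform and process $i=1,\dots,J$ in order. As long as there are $j\le2m$ and $\zeta\in\{\pm1,\pm\mathrm i\}$ with $\mathrm{Re}(\zeta Y_j\cdot(z-z(q)))>\sigma_i$, multiply each $q_v$ by $\exp(\sigma_i\mathrm{Re}(\zeta Y_j\cdot v))$ and renormalize. By Hoeffding's lemma, this changes the relative entropy $\sum_v q^*_v\log(q^*_v/q_v)$ by at most
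\[
-\sigma_i\,\mathrm{Re}\bigl(\zeta Y_j\cdot(z-z(q))\bigr)+\sigma_i^2/2\le-\sigma_i^2/2 .
\]
The relative entropy is nonnegative and initially at most $\log(4n)$. If $n_i$ updates occur at level $i$, it follows that $\sum_in_i\sigma_i^2\le2\log(4n)$. Hence $l_i=n_1+\dots+n_i$ satisfies
\begin{equation}\label{budget}
\sum_i\sigma_i^2l_i\le3\log(4n).
\end{equation}
Let $q^i$ be the state after level $i$, and let $\Gamma_i=\{j:|Y_j\cdot z(q^i)|\ge3\sigma_i\}$. We have $|Y_j\cdot(z-z(q^i))|\le\sqrt2\sigma_i$ for all $j$. Thus $j\in\Gamma_i$ if $|Y_j\cdot z|\ge5\sigma_i$, and only if $|Y_j\cdot z|\ge\sigma_i$. Since $|Y_j\cdot z|\le1$, this gives
\begin{equation}\label{levels}
\frac34\sum_i\sigma_i^21_{\Gamma_i}(j)\le|Y_j\cdot z|^2\le100\sum_i\sigma_i^21_{\Gamma_i}(j)+25\sigma_J^2 .
\end{equation}
The set $\Gamma_i$ is determined by $i$ and a list of $l_i$ updates, each chosen from $8mJ$ possibilities.

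\emph{Comparing the two samples.} For a fixed $\Gamma\subset\{1,\dots,2m\}$, let $u$ and $u'$ count its members assigned to $X$ and to $X'$. A pair contributes a factor $1$, $35/36$ or $2/3$ to $\E(3/2)^{u'-2u}$, according as it has zero, one or two members in $\Gamma$. Hence $\mathbb P(u'>2u+3t)\le e^{-t}$. Apply this to every level and every list of every length $l\geq 0$, with $t=l\log(16mJ)+\log(4Jn)$. The failure probabilities sum to at most $1/(2n)$. Outside the failure event, (\ref{budget}) and (\ref{levels}) give, for all normalized $z$,
\begin{equation}\label{ghost}
\sum_k|X_k'\cdot z|^2\le300\sum_k|X_k\cdot z|^2+C\log m\log n .
\end{equation}

\emph{Removing the second sample.} Now drop the conditioning, so that $X$ and $X'$ are independent. For fixed $z$, the left side $Z$ of (\ref{ghost}) has variance at most $\E Z$. By Chebyshev's inequality, $\E Z\le2Z+8$ with probability at least $\frac12$. Suppose that $X$ violates the lemma at some $z$, with a sufficiently large constant. Then (\ref{ghost}) fails at that $z$ with probability at least $\frac12$ over $X'$. Such $X$ therefore have probability at most $1/n$.
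\end{proof}

\begin{lemma}\label{recovery}
Let $\mathcal A\in\C^{m\times n}$ have independent rows, entries bounded by $\gamma/\sqrt m$, and $\E\mathcal A^*\mathcal A\succeq\kappa_0\mathrm{Id}$ with $\kappa_0>0$. Let $s_0\ge 1$ be an integer with $m\ge C\gamma^2\kappa_0^{-1}s_0\log m\log n$. With probability at least $1-1/n$, the following holds for all $y$, all $z$ and all $0<\lambda\le\sqrt{\kappa_0}/(100\sqrt{s_0})$. Every minimizer $\hat z$ of $h\mapsto\lambda\|h\|_1+\|\mathcal Ah-y\|_2$ satisfies
\[
\|\hat z-z\|_2\le\frac{\epsilon_{s_0}(z)}{\sqrt{s_0}}+\frac{\|\mathcal Az-y\|_2}{\lambda\sqrt{s_0}} .
\]
\end{lemma}

\begin{proof}
Lemma \ref{entropy} gives $\|h\|_2\le25\kappa_0^{-1/2}\|\mathcal Ah\|_2+\|h\|_1/(4\sqrt{s_0})$ for all $h$. Take $h=\hat z-z$. Splitting off the $s_0$ largest entries of $z$ gives
\[
\|\hat z\|_1-\|z\|_1\ge\|h\|_1-2\sqrt{s_0}\|h\|_2-2\epsilon_{s_0}(z).
\]
Optimality and the triangle inequality give $\lambda(\|\hat z\|_1-\|z\|_1)\le2\|\mathcal Az-y\|_2-\|\mathcal Ah\|_2$. Therefore
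\[
4\sqrt{s_0}\|h\|_2\le\|h\|_1+\frac{\|\mathcal Ah\|_2}\lambda\le2\sqrt{s_0}\|h\|_2+2\epsilon_{s_0}(z)+\frac{2\|\mathcal Az-y\|_2}\lambda ,
\]
and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Let $\mathcal A=\sqrt{N/m}\,\mathcal S\Psi$. With $v=\mathcal F^*\Psi h$ we have $(\mathcal Ah)_k=m^{-1/2}\sum_\ell v_\ell\e(\ell t_k)$. The rows are thus independent, with entries at most $\gamma/\sqrt m$. Orthogonality of the characters of $\Z_m$ gives
\[
\E\|\mathcal Ah\|_2^2=\sum_r\E\Bigl|\sum_{\ell\in\Lambda_r}v_\ell\,\e\bigl(\ell(\Delta_1-\tfrac12)\bigr)\Bigr|^2\ge\kappa\|h\|_2^2 .
\]
On the $N$ nodes, an exponential with frequency outside $\Lambda$ agrees up to sign with one whose frequency is in $\Lambda$. Hence $|(\mathcal Sf)_k-\f(t_k)|\le2T_N$, as in \cite[Theorem 1]{LY}. Apply Lemma \ref{recovery} with $z=g$ and $y=\sqrt{N/m}\,b$.
\end{proof}

\subsection{Filters and Coefficient Estimates}\label{pfilters}

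In Sections \ref{pfilters}--\ref{pmain} we assume (\ref{count}) with a large constant. Since $m\le N$, both $m$ and $N$ then exceed any prescribed absolute constant, and
\[
M\le N,\qquad a^{-1}\le N/s,\qquad|\xi_\ell|\le\rho N/(2\pi)\quad(\ell\in\Lambda).
\]
Let $\Sigma_r$ be the support of $c^\circ$ in $\Lambda_r$. For $\ell\in\Lambda_r$, define the \emph{local cluster size}
\[
n(\ell)=\max\Bigl\{n\ge0:\ \#\{j\in\Sigma_r:|\xi_j-\xi_\ell|\le4Hn\}\ge n\Bigr\},
\]
where $n$ ranges over the integers. Thus $n(\ell)\le|\Sigma_r|\le2s$, and $n(\ell)\ge1$ for $\ell\in\Sigma_r$.

We say that a filter $\psi$ \emph{isolates $\ell$ from} $\Sigma\subset\Lambda_r$ if $\tilde\psi(\xi_\ell)=1$ and $\tilde\psi(\xi_j)=0$ for all $j\in\Sigma\setminus\{\ell\}$.

\begin{lemma}\label{filters}
Let $\ell\in\Lambda_r$.
\begin{enumerate}
\item[(a)] If $\Sigma\subset\Lambda_r$ and $|\Sigma\setminus\{\ell\}|=q$, a filter of $\ell_1$ norm at most $B_q$ isolates $\ell$ from $\Sigma$.
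\item[(b)] A filter of $\ell_1$ norm at most $2(N/\rho)^{n(\ell)}$ isolates $\ell$ from $\Sigma_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
List the $q<N$ frequencies to be removed as $\omega_1,\dots,\omega_q$, in increasing order of $\delta_j=|\omega_j-\xi_\ell|$. Then $\rho j/2\le\delta_j\le N$. Suppose that $\beta_j\ge1/(8N^2)$ and $\sum_j\beta_j\le\frac18$. Obtain $\tau_j$ by rounding $\min\{\beta_j,1/(2\delta_j)\}$ down to a multiple of $(16N^3)^{-1}$. The rounding multiplies it by at least $1-1/(2N)$. Define $\psi$ by
\[
\tilde\psi(\xi)=\prod_{j=1}^q\frac{\e(\xi\tau_j)-\e(\omega_j\tau_j)}{\e(\xi_\ell\tau_j)-\e(\omega_j\tau_j)} .
\]
This is an isolating filter, since $\sum_j\tau_j\le\frac18$. The two coefficients of the $j$th factor have total modulus $1/\sin(\pi\delta_j\tau_j)\le1/(2\delta_j\tau_j)$. As $(1-\frac1{2N})^{-q}\le2$, we get
\[
\|\psi\|_1\le2\prod_{j=1}^q\max\Bigl\{1,\frac1{2\delta_j\beta_j}\Bigr\}.
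\]
For (a), take $\beta_j=1/(8q)$. The product is at most $(8q/\rho)^q/q!\le(8e/\rho)^q\le(22/\rho)^q$.

For (b), take $\beta_j=1/(8jH)$. The $j$th factor is $\max\{1,4jH/\delta_j\}\le8H/\rho\le N/\rho$. If $j>n(\ell)$, then $\delta_j>4Hj$ by the definition of $n(\ell)$, and the factor equals one.
\end{proof}

Fix a tuple $U$ and put $\varepsilon_r=\|U_r-G_r^\circ\|_I$. Let $\psi$ isolate $\ell$ from $\Sigma_r$. Since $\psi\star G_r^\circ=c_\ell^\circ\e(\xi_\ell\,\cdot)$, we have
\begin{equation}\label{oracle}
\mathrm{res}_\ell(U;\psi,c^\circ_\ell)\le\|\psi\|_1\varepsilon_r .
\end{equation}
Conversely, every pair $(\varphi,\alpha)$ with $\tilde\varphi(\xi_\ell)=1$ satisfies
\begin{equation}\label{extract}
|\alpha-c_\ell^\circ|\le2\|\psi\|_1\bigl(\mathrm{res}_\ell(U;\varphi,\alpha)+\|\varphi\|_1\varepsilon_r\bigr).
\end{equation}
To see this, let $F=\varphi\star G_r^\circ-\alpha\e(\xi_\ell\,\cdot)$. The bracket bounds $\|F\|_{I'}$. Filtering creates no new frequencies, so $\psi\star F=(c_\ell^\circ-\alpha)\e(\xi_\ell\,\cdot)$. Taking the $L^2$ norm on $[-\frac14,0]$ proves (\ref{extract}).

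\begin{lemma}\label{rough}
If $\|U-G^\circ\|_I\le\eta$, the vector $v$ of Step 1 satisfies $v_\ell=c_\ell^\circ=0$ when $n(\ell)=0$. For all $\ell$,
\[
|v_\ell-c_\ell^\circ|\le32(N/\rho)^{2n(\ell)}\eta .
\]
\end{lemma}

\begin{proof}
Take $\psi$ from Lemma \ref{filters}(b). By (\ref{oracle}), the minimum in Step 1 is at most $2\eta\|\psi\|_1$. By (\ref{extract}),
\[
|\alpha-c_\ell^\circ|\le4\|\psi\|_1^2\eta\le16(N/\rho)^{2n(\ell)}\eta .
\]
If $n(\ell)=0$, then $c_\ell^\circ=0$ and $|\alpha|\le16\eta$, so $v_\ell=0$. In general, thresholding changes $\alpha$ by at most $16\eta$.
\end{proof}

\begin{lemma}\label{sharp}
The final step, applied to any tuple $U$, gives $\|c^\sharp-c^\circ\|_2\le144(44/\rho)^p\|U-G^\circ\|_I$.
\end{lemma}

\begin{proof}
Suppose first that $2K-1\le L$. Fix $\ell\in\Lambda_r$ and put $\chi=8B_{K-1}B_K\varepsilon_r$. By Lemma \ref{filters}(a) and (\ref{oracle}), a minimizer of (\ref{final}) satisfies
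\[
|\alpha_\ell|+4B_{K-1}\mathrm{res}_\ell\le|c_\ell^\circ|+\chi/2 .
\]
If $\ell\notin\Sigma_r$, this gives $|\alpha_\ell|\le\chi$. If $\ell\in\Sigma_r$, there is an isolating filter of norm at most $B_{K-1}$, and (\ref{extract}) gives
\[
|\alpha_\ell-c_\ell^\circ|\le2B_{K-1}\mathrm{res}_\ell+\chi/4\le\tfrac12|\alpha_\ell-c_\ell^\circ|+\chi/2 .
\]
So every coordinate has error at most $\chi$. Now keep the $K$ largest values in the class. If an index $\ell\in\Sigma_r$ is discarded, then some index outside $\Sigma_r$ is kept, whence $|\alpha_\ell|\le\chi$ and $|c_\ell^\circ|\le2\chi$. The $\ell_2$ error in the class is therefore at most $\sqrt{5K}\chi\le72(44/\rho)^{2K-1}\varepsilon_r$.

If $2K-1>L$, the Cauchy--Schwarz inequality gives $|\alpha_\ell-c_\ell^\circ|\le2B_L\varepsilon_r$. The error in the class is at most $2\sqrt{L+1}B_L\varepsilon_r\le4(44/\rho)^L\varepsilon_r$.

Sum the squares over $r$. Since $c^\circ$ is $2s$-sparse, passing to a best $2s$-term approximation at most doubles the error.
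\end{proof}

\subsection{Sparsity of the Windowed Error}\label{psparse}

For complex $z$ and integers $0\le n\le N$, the window satisfies
\begin{equation}\label{window}
|\hat w(z)|\le e^{\pi|\mathrm{Im}\,z|}\min\{1,|z|^{-2}\}\,e^{-n}\qquad\text{if }|z|\ge8Hn .
\end{equation}
Indeed, $\hat w(z)$ is $\frac34$ times a product of factors $\sin(\pi lz)/(\pi lz)$, whose lengths $l$ sum to one. Each factor is at most $e^{\pi l|\mathrm{Im}\,z|}\min\{1,(\pi l|z|)^{-1}\}$ in modulus. The prefactor and the lengths $\frac34$ and $\frac18$ give $\min\{1,|z|^{-2}\}$. Each length $1/(8jH)$ with $j\le n$ gives a further factor of at most $1/\pi$. In particular, for real $\xi$,
\begin{equation}\label{tail}
\sum_{\nu\in\Z:\ |\nu-\xi|\ge8Hn}|\hat w(\nu-\xi)|\le6e^{-n}.
\end{equation}

For a tuple $G$, define its windowed coefficients by $(WG)_{r,\nu}=\widehat{wG_r}(\nu)$, $\nu\in\Z$. Thus
\[
(WG^u)_{r,\nu}=\sum_{\ell\in\Lambda_r}u_\ell\,\hat w(\nu-\xi_\ell).
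\]
The next lemma is the central step. The function $V$ may be much farther from $G^\circ$ than $U$ is, but outside $M$ coordinates its error is smaller than $\eta$ by a factor $N$.

\begin{lemma}\label{sparse}
Suppose that $\|U-G^\circ\|_I\le\eta$, and let $V$ be produced by Steps 1 and 2. There is a set $E\subset\Z_m\times\{-N,\dots,N\}$ with $|E|\le M$ such that
\[
\sum_{(r,\nu)\in(\Z_m\times\Z)\setminus E}|W(G^\circ-V)_{r,\nu}|\le\eta/N .
\]
\end{lemma}

\begin{proof}
Put $u=c^\circ-v$.

\emph{Case 1: $\rho\ge N^{-4}$.} Here $G^\circ-V=G^u$. By Lemma \ref{rough}, $u_\ell=0$ when $n(\ell)=0$, and $|u_\ell|\le32N^{10n(\ell)}\eta$ otherwise. For $n(\ell)\ge1$, let $J_\ell$ be the closed interval with center $\xi_\ell$ and radius $8HDn(\ell)$. It lies in $[-N,N]$ because $M\le N$. Let $E$ consist of the pairs $(r,\nu)$ with $\nu\in J_\ell$ for some $\ell\in\Lambda_r$. Applying (\ref{tail}) with $n=Dn(\ell)\le N$ bounds the sum in the lemma by
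\[
\sum_{\ell:\,n(\ell)\ge1}32N^{10n(\ell)}\eta\cdot6N^{-20n(\ell)}\le192N^{-9}\eta\le\eta/N .
\]

To count $E$, fix $r$. By the Vitali covering lemma, the intervals $J_\ell$ with $\ell\in\Lambda_r$ have a disjoint subfamily whose threefold dilates cover them all. Each $J_\ell$ contains at least $n(\ell)$ of the points $\xi_j$, $j\in\Sigma_r$. Hence the numbers $n(\ell)$ sum to at most $|\Sigma_r|$ over the subfamily. The dilate of $J_\ell$ contains at most $49HDn(\ell)$ integers. Therefore $|E|\le49HD\sum_r|\Sigma_r|\le M$.

\emph{Case 2: $\rho<N^{-4}$.} Fix $r$ and let $q=|\Sigma_r|$. If $q=0$, then $v$ vanishes on $\Lambda_r$ and $\|U_r\|_I\le\eta$. Thus $P_r=0$ and $G_r^\circ-V_r=0$.

Let $q\ge1$, and expand $G_r^u(x)=\sum_{j\ge0}g_jx^j$. Lemma \ref{rough} and $|2\pi\xi_\ell|\le\rho N$ give
\[
j!\,|g_j|\le32N(N/\rho)^{2q}(\rho N)^j\eta .
\]
Consequently
\begin{equation}\label{taylor}
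\sum_{j\ge8q}j!\,|g_j|\le64N^{1+10q}\rho^{6q}\eta\le\eta .
\end{equation}
The Taylor polynomial $T=\sum_{j<8q}g_jx^j$ therefore satisfies $\|U_r-G_r^v-T\|_I\le2\eta$. By the minimality in Step 2, $\deg P_r<8q$. Moreover $\|T-P_r\|_I\le4\eta$.

Expand $T-P_r$ in the orthonormal Legendre polynomials of $I$. The monomial coefficients of the $j$th such polynomial have total modulus at most $C^{j+1}$. Hence those of $T-P_r$ have total modulus at most $C^q\eta$. Write $G_r^\circ-V_r=G_r^u-P_r=\sum_jg_j'x^j$. Using (\ref{taylor}) and $8q\le N$, we obtain
\[
\sum_{j\geq 0}j!\,|g_j'|\le(8q)!\,C^q\eta+\eta\le N^{10q}\eta .
\]
This bound no longer involves $\rho$.

Now $\widehat{x^jw}(\nu)=(-2\pi\mathrm i)^{-j}\hat w^{(j)}(\nu)$. Cauchy's estimate on a circle of radius $1/(2\pi)$, together with (\ref{window}), gives
\[
|\widehat{x^jw}(\nu)|\le2\,j!\,(|\nu|-1)^{-2}N^{-20q}\qquad\text{for }|\nu|>8HDq+1 .
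\]
The sum of $|W(G^\circ-V)_{r,\nu}|$ over these $\nu$ is thus at most $N^{-10q}\eta$. Place the remaining pairs $(r,\nu)$, of which there are at most $19HDq$, in $E$. Summing over the classes gives $|E|\le38HDs\le M$ and a total of at most $N^{-9}\eta$ outside $E$.
\end{proof}

\subsection{Proof of Theorem \ref{main} and Corollary \ref{pointwise}}\label{pmain}

\emph{The random event.} By (\ref{type}), the law of $x_k$ dominates $a$ times Lebesgue measure on $[-\frac12,\frac12]$. Therefore
\[
\E\|Az\|_2^2\ge\frac am\sum_{k=1}^m\int_{-1/2}^{1/2}\Bigl|\sum_{r,\nu}z_{r,\nu}\e(rk/m)\e(\nu x)\Bigr|^2dx=a\|z\|_2^2 .
\]
We have $M\le Cs\log^2N$. So (\ref{count}) allows us to apply Lemma \ref{recovery} to $A$, with $\gamma=1$, $\kappa_0=a$, $s_0=M$ and $n=m(2N+1)$. Fix a draw for which its conclusion holds. This event has probability at least $1-1/N$ and does not depend on the signal. The rest of the proof is deterministic.

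\emph{One round.} We claim that
\begin{equation}\label{contract}
\|U-G^\circ\|_I\le\eta\quad\Longrightarrow\quad\|U'-G^\circ\|_I\le\eta/4+100\,\mathcal E .
\end{equation}
Put $c'=c-c^\circ$ and $\epsilon=\epsilon_s(c)$. Then $\|c'\|_1\le\epsilon$ and $\|c'\|_\infty\le\epsilon/s$, so $\|c'\|_2\le\epsilon/\sqrt s$. Let $\Pi$ be the projection onto the coordinates with $|\nu|\le N$. We have
\begin{equation}\label{compress}
\|WG^{c'}\|_1\le6\epsilon,\qquad\|(\mathrm{Id}-\Pi)WG^{c'}\|_1\le6N^{-20}\epsilon,\qquad\|WG^{c'}\|_2\le\frac{6\epsilon}{\sqrt{\rho s}} .
\end{equation}
The first two bounds are (\ref{tail}) with $n=0$ and $n=D$. The third is the Schur test: in each class, the matrix $(|\hat w(\nu-\xi_\ell)|)_{\nu,\ell}$ has column sums at most $6$ and row sums at most $2+4/\rho\le6/\rho$.

Let $F=G^\circ-V+G^{c'}$ and $z=\Pi WF$. Then $b_k-V[k]$ differs from $F[k]+d_k$ by at most $T_N$. On $[-\frac12,\frac12]$, each $wF_r$ equals its absolutely convergent Fourier series. If $|x_k|>\frac12$, both $y_k$ and the $k$th row of $A$ vanish. Hence
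\[
\|Az-y\|_2\le\|(\mathrm{Id}-\Pi)WF\|_1+\frac{\|d\|_2}{\sqrt m}+T_N .
\]
Lemma \ref{sparse} and (\ref{compress}) give
\[
\epsilon_M(z)\le\eta/N+6\epsilon,\qquad\|(\mathrm{Id}-\Pi)WF\|_1\le\eta/N+6N^{-20}\epsilon .
\]
Since $w=1$ on $I$, Parseval's identity and Lemma \ref{recovery} yield
\begin{align*}
\|U'-G^\circ\|_I&\le\|\hat z-W(G^\circ-V)\|_2\le\|\hat z-z\|_2+\|WG^{c'}\|_2+\eta/N\\
&\le\frac{\eta/N+6\epsilon}{\sqrt M}+\frac{100}{\sqrt a}\Bigl(\frac\eta N+6N^{-20}\epsilon+\frac{\|d\|_2}{\sqrt m}+T_N\Bigr)+\frac{6\epsilon}{\sqrt{\rho s}}+\frac\eta N .
\end{align*}
As $a^{-1/2}\le\sqrt{N/s}$, this is at most $102\eta/\sqrt N+100\,\mathcal E$. This proves (\ref{contract}).

\emph{All rounds.} Initially $\|U^{(0)}-G^\circ\|_I\le\|c^\circ\|_1\le\eta_0$. Suppose that $\|U^{(i)}-G^\circ\|_I\le\eta_i$ and $\eta_i\ge400\,\mathcal E$. By (\ref{contract}), $\|U'-G^\circ\|_I\le\eta_{i+1}$. Then $\|U'-U^{(i)}\|_I\le2\eta_i$, so Step 4 accepts $U'$.

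Let $j$ be the first index below $Q$ with $\eta_j<400\,\mathcal E$, or $j=Q$ if there is none. By induction, $\|U^{(j)}-G^\circ\|_I\le\eta_j$. Step 4 limits all later changes to a total of $\sum_{i\ge j}2\eta_i=4\eta_j$. Hence
\[
\|U^{(Q)}-G^\circ\|_I\le5\eta_j\le2000\,\mathcal E+5\cdot2^{-Q}R .
\]
Lemma \ref{sharp} now gives $\|c^\sharp-c^\circ\|_2\le C(44/\rho)^p(\mathcal E+2^{-Q}R)$. Theorem \ref{main} follows from
\[
\|\f-\f^\sharp\|_{L^2[0,1]}\le\|c^\sharp-c^\circ\|_2+\epsilon/\sqrt s+T_N .
\]
The vector $c^\sharp-c^\circ$ is $4s$-sparse, so $|\f(t)-\f^\sharp(t)|\le2\sqrt s\,\|c^\sharp-c^\circ\|_2+\epsilon+T_N$. This proves Corollary \ref{pointwise}.\qed

\subsection{Proof of Theorem \ref{lower}}\label{plower}

Use the normalization (\ref{normal}), with $|x_k|\le\frac12$. For $1\le n\le L$, the signal
\begin{equation}\label{difference}
\mathbf u_n(t)=\e(-\tilde Nt)\,(1-\e(mt))^n
\end{equation}
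has $n+1$ frequencies, all in one alias class. Its coefficients have $\ell_1$ norm $2^n$, so $\|\mathbf u_n\|_{L^2[0,1]}\ge2^n/\sqrt{n+1}$. On the other hand, $|\mathbf u_n(t_k)|=|1-\e(\rho x_k)|^n\le(\pi\rho)^n$.

(i) Since $p+1\le2K$, we can write $\sigma(\pi\rho)^{-p}\mathbf u_p=\f_1-\f_2$, where each $\f_j$ has at most $K$ frequencies. The exact samples of $\f_1$ are also samples of $\f_2$ with admissible noise. On these data, any decoder has error at least $\frac12\|\f_1-\f_2\|_{L^2[0,1]}$ for one of the two signals.

(ii) Take $\f=\mathbf u_n$. Choose $m$ consecutive frequencies in $\Lambda$ with $|\ell|\le m/2$, and consider the square matrix with entries $m^{-1/2}\e(\ell k/m)\e(\xi_\ell x_k)$. Expand the last factor in its power series. The constant term is a unitary matrix. The $j$th term is that matrix multiplied on both sides by diagonal matrices, and has norm at most $(\pi\rho/2)^j/j!$. The smallest singular value is therefore at least $2-e^{\pi\rho/2}>\frac12$.

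It follows that the data are interpolated exactly by a trigonometric polynomial whose coefficient vector $v$ has $\|v\|_2\le2(\pi\rho)^n$, and hence $\|v\|_1\le2\sqrt m(\pi\rho)^n$. Comparing with this interpolant in (\ref{lasso}) gives $\|g^\sharp\|_2\le\|g^\sharp\|_1\le\sqrt N\|v\|_1$. Finally, $\|g\|_2\ge\sqrt N\,2^n/\sqrt{n+1}$.

(iii) Let $x_k$ be uniform on $[-\frac12,\frac12]$ with probability $a$, and zero otherwise. Put $n=\min\{2s-1,L\}$. By Markov's inequality, with probability at least $\frac12$ fewer than $n$ of the $x_k$ are nonzero. The numbers $\e(mt_k)$ then take at most $n$ values, so some nonzero polynomial $P$ of degree at most $n$ vanishes at all of them. The signal $\e(-\tilde Nt)P(\e(mt))$ has at most $2s$ frequencies, all in $\Lambda$, and vanishes at every sample point. It is the difference of two distinct $s$-sparse signals.\qed

\begin{thebibliography}{99}\small

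\bibitem{ABB} B. Adcock, A. Bao, S. Brugiapaglia. Correcting for unknown errors in sparse high-dimensional function approximation. \emph{Numer. Math.} 142 (2019).

\bibitem{AH} B. Adcock, A. C. Hansen. \emph{Compressive Imaging: Structure, Sampling, Learning}. Cambridge University Press, 2021.

\bibitem{BCW} A. Belloni, V. Chernozhukov, L. Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. \emph{Biometrika} 98 (2011).

\bibitem{BDJR} S. Brugiapaglia, S. Dirksen, H. C. Jung, H. Rauhut. Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. \emph{Appl. Comput. Harmon. Anal.} 53 (2021).

\bibitem{BIK} W. Burstein, A. Iosevich, B. Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568.

\bibitem{CCSW1} D. Cai, X. Chen, X. Shao, Y. Wang. Improved algorithms for learning Fourier-sparse signals. arXiv:2608.06385.

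\bibitem{CCSW2} D. Cai, X. Chen, X. Shao, Y. Wang. Learning Fourier-sparse signals and multiband signals. arXiv:2609.02977.

\bibitem{CKPS} X. Chen, D. M. Kane, E. Price, Z. Song. Fourier-sparse interpolation without a frequency gap. \emph{FOCS}, 2016.

\bibitem{CP} X. Chen, E. Price. Estimating the frequency of a clustered signal. \emph{ICALP}, 2019.

\bibitem{cook} R. L. Cook. Stochastic sampling in computer graphics. \emph{ACM Trans. Graph.} 5 (1986).

\bibitem{CL} A. Cuyt, W.-s. Lee. How to get high resolution results from sparse and coarsely sampled data. arXiv:1710.09694.

\bibitem{DN} L. Demanet, N. Nguyen. The recoverability limit for superresolution via sparsity. arXiv:1502.01385.

\bibitem{donoho} D. L. Donoho. Superresolution via sparsity constraints. \emph{SIAM J. Math. Anal.} 23 (1992).

\bibitem{HJNO} Z. Harchaoui, A. Juditsky, A. Nemirovski, D. Ostrovskii. Adaptive denoising of signals with local shift-invariant structure. arXiv:1806.04028.

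\bibitem{HR} I. Haviv, O. Regev. The restricted isometry property of subsampled Fourier matrices. arXiv:1507.01768.

\bibitem{HH} G. Hennenfent, F. J. Herrmann. Simply denoise: wavefield reconstruction via jittered undersampling. \emph{Geophysics} 73 (2008).

\bibitem{IK} P. Indyk, M. Kapralov. Sample-optimal Fourier sampling in any constant dimension. \emph{FOCS}, 2014.

\bibitem{ingham} A. E. Ingham. A note on Fourier transforms. \emph{J. London Math. Soc.} 9 (1934).

\bibitem{KG} R. Kueng, D. Gross. RIPless compressed sensing from anisotropic measurements. \emph{Linear Algebra Appl.} 441 (2014).

\bibitem{LWC} D. Lawlor, Y. Wang, A. Christlieb. Adaptive sub-linear Fourier algorithms. arXiv:1207.6368.

\bibitem{lepski} O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35 (1990).

\bibitem{LY} O. L\'opez, \"O. Y\i lmaz. Embracing off-the-grid samples. arXiv:2211.02719.

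\bibitem{nazarov} F. L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. \emph{Algebra i Analiz} 5 (1993).

\bibitem{ostrovskii} D. M. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383.

\bibitem{rauhut} H. Rauhut. Stability results for random sampling of sparse trigonometric polynomials. \emph{IEEE Trans. Inform. Theory} 54 (2008).

\bibitem{shannon} C. E. Shannon. Communication in the presence of noise. \emph{Proc. IRE} 37 (1949).

\bibitem{SS} H. S. Shapiro, R. A. Silverman. Alias-free sampling of random noise. \emph{J. Soc. Indust. Appl. Math.} 8 (1960).

\end{thebibliography}
\end{document}
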